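# Approximate Co-Sufficient Sampling in High Dimensions: A Dimension-Free Bound and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Huang bound the excess Type-I error of approximate co-sufficient sampling (aCSS) by $3\sigma e+\varepsilon+\delta$. Here $\sigma$ is the size of the perturbation, $e$ is the error of a regularized estimator of a $d$-dimensional parameter, and $\varepsilon,\delta$ account for curvature and estimation failure. We show that adding a known random linear term to the penalty replaces $3\sigma e$ by $\sigma e/\sqrt{\pi d}$. This needs neither sparsity nor Gaussian data, and its order is optimal. We also find the exact range of validity of the unmodified method over canonical exponential families. The threshold is $\sigma e=\log d$ for global minimizers and $\sigma e=\frac12\log d$ for local ones. Below it, the first term of the bound improves by a power of $d$. Above it, the Type-I error can tend to one. The dimension-free guarantee extends to arbitrary estimators, and we quantify the resulting gain in power.

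**Keywords**: Goodness-of-fit test; Approximate sufficiency; Randomization; Phase transition; High-dimensional inference.

## 1 Introduction

Goodness-of-fit testing and model-X conditional independence testing both lead to a composite null hypothesis for the observed data $X$:
$$H_0:\ X\sim P_\theta\ \text{ for some }\theta\in\Theta\subseteq\mathbb R^d .$$
Any statistic $T(X)$ can be calibrated by ranking it among its values on artificial copies of $X$, provided that the data and the copies are exchangeable under $H_0$. Co-sufficient sampling obtains such copies by conditioning on a sufficient statistic, but this often leaves no randomness.

The aCSS method of Barber and Janson (2022) conditions on a randomly perturbed maximum likelihood estimator $\hat\theta$ and substitutes $\hat\theta$ for the true parameter $\theta_0$. Zhu and Barber (2023) allowed linear constraints and the lasso. Xie and Huang (2025) added nonlinear regularization and weighted sampling. Their Theorem 3.1 states that, for every $T$,
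$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha+3\sigma e_0+\varepsilon_0+\delta_0 .\tag{1}$$
Here the perturbation has law $N(0,\sigma^2I_d/d)$, the bound $\|\hat\theta-\theta_0\|\le e_0$ fails with probability at most $\delta_0$, and $\varepsilon_0$ measures fluctuations of the Hessian.

A small $\sigma$ keeps the copies close to the data and costs power, so it matters how large $\sigma$ may be. Bound (1) requires $\sigma e_0\to0$. Two refinements are known.

- For a $k$-sparse estimation error, $3\sigma e_0$ can be replaced by a term of order $\sigma e_0\{k\log(2d/k)/d\}^{1/2}$ (Zhu and Barber, 2023, Theorem 2; Xie and Huang, 2025, Appendix A.3).
- For Gaussian data, the order is $\sigma e_0/\sqrt d$ (Zhu and Barber, 2023, Theorem 3; Xie and Huang, 2025, Sections 4.2 and 5).

Xie and Huang point out that their guarantee for non-Gaussian additive models is slower than the Gaussian one.

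*Our contributions.* (1) We attain the Gaussian order in the full generality of (1). The only change to the method is a random linear term in the penalty, which is disclosed to the sampler. We also give a matching lower bound. (2) We show that some change is necessary. Over canonical exponential families, the unmodified method is valid below $\sigma e_0=c_*\log d$ and can fail completely above it, where $c_*=1$ for global minimizers and $c_*=1/2$ for local ones. (3) We prove a validity theorem for generalized aCSS with arbitrary estimators. It closes the gap for non-Gaussian additive models and removes the curvature term in Student-$t$ regression. (4) We show that the larger perturbations now permitted can turn a powerless test into a consistent one.

The closest work is that of Xie and Huang (2025), whose framework we adopt. Our treatment of $\varepsilon_0$ follows Barber and Janson (2022). Splitting Gaussian variables into independent parts is a standard device in selective inference (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025; Perry et al., 2026). We use it to show that the plug-in error is equivalent to a shift in the mean of an artificial noise vector. This leads to the Gaussian trade-off function familiar from differential privacy (Dong et al., 2022). In other recent work, Bhaduri et al. (2025) condition on posterior draws and obtain a prior-dependent bound for that different procedure. Barber and Ramdas (2026) weaken the exchangeability required of a sampler. Neither result sharpens (1).

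As for notation, $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(\alpha)$, where always $\alpha\in(0,1)$. We write $d_{\rm TV}$ and $\mathrm{KL}$ for total variation distance and Kullback–Leibler divergence. The letter $C$ denotes absolute constants. All proofs are in the Appendix.

## 2 aCSS with a public perturbation

This section recalls the existing method and then describes the modification.

### 2.1 Review: weighted aCSS with regularization

Let $\Theta$ be open and convex. Let $P_\theta$ have a positive density $f(x;\theta)$ with respect to a measure $\nu$, twice continuously differentiable in $\theta$. Put $\mathcal L(\theta;x)=-\log f(x;\theta)+\mathcal R(\theta)$ for a twice differentiable penalty $\mathcal R$. Given a perturbation $b\in\mathbb R^d$, a measurable solver $\hat\theta(x,b)$ is applied to the objective
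$$\mathcal L(\theta;x)+\rho(\theta)+b^\top\theta,\tag{2}$$
where $\rho$ is an optional nonsmooth penalty or constraint. The solver seeks a strict second-order stationary point (SSOSP). This is a point satisfying the first-order conditions and a strict second-order condition in the free directions. Let $\hat g=\nabla\mathcal L(\hat\theta;X)+b$.

The existing method takes $b=\sigma W$ with $W\sim N(0,I_d/d)$. When $\hat\theta$ is an SSOSP, the conditional density of $X$ under $P_\theta$ is
$$p_\theta(x\mid\hat\theta,\hat g)\propto f(x;\theta)\exp\Big\{-\frac{\|\hat g-\nabla\mathcal L(\hat\theta;x)\|^2}{2\sigma^2/d}\Big\}J(x;\hat\theta,\hat g).\tag{3}$$
The factor $J$ involves neither $\theta$ nor $\sigma$. It is a Hessian determinant times the indicator that the solver returns $\hat\theta$ as an SSOSP on the input $(x,\hat g-\nabla\mathcal L(\hat\theta;x))$.

Formula (3) is Lemma 1 of Barber and Janson (2022) when $\rho=0$, and Lemma 1 of Zhu and Barber (2023) for linear constraints. Xie and Huang (2025, Lemma 2.1 and Appendices A.1–A.2) establish it for group penalties, smooth constraints and $\ell_p$ constraints. We allow any regularization for which (3) holds.

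The *target* $P$ of the existing method is (3) with $\theta=\hat\theta$. For any target $P$, choose a proposal $Q$ with $P\ll Q$ and put $w=dP/dQ$. Starting from $\widetilde X^{(0)}=X$, draw $\widetilde X^{(1)},\dots,\widetilde X^{(M)}$ by a rule that would make all $M+1$ variables exchangeable if $X\sim Q$. The weighted p-value (Harrison, 2012) is
$$\mathrm{pval}=\frac{\sum_{j=0}^M w(\widetilde X^{(j)})\,1\{T(\widetilde X^{(j)})\ge T(X)\}}{\sum_{j=0}^M w(\widetilde X^{(j)})}.\tag{4}$$
Independent sampling from $P$ is a special case with $w\equiv1$. We set $\mathrm{pval}=1$ if the solver fails to return an SSOSP, if the target cannot be normalized, or if the denominator vanishes.

### 2.2 Adding a public perturbation

> **Algorithm 1** (aCSS with a public perturbation). Fix $\sigma,\sigma'>0$.
>
> (i) Draw $W,W'\sim N(0,I_d/d)$, independently of each other and of $X$. Compute $(\hat\theta,\hat g)$ with $b=\sigma W+\sigma'W'$.
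>
> (ii) Take the target with density proportional to
> $$f(x;\hat\theta)\exp\Big\{-\frac{\|\hat g-\sigma'W'-\nabla\mathcal L(\hat\theta;x)\|^2}{2\sigma^2/d}\Big\}J(x;\hat\theta,\hat g).\tag{5}$$
>
> (iii) Return the p-value (4).

We call $W'$ *public* because the sampler sees it, while $W$ stays hidden. Given $W'$, Algorithm 1 is exactly the method of Xie and Huang with penalty $\mathcal R(\theta)+\sigma'W'^\top\theta$. Existing solvers and samplers therefore apply, and the bandwidth of the target is still $\sigma$.

The cost is that the estimator is perturbed at the level $\bar\sigma=(\sigma^2+\sigma'^2)^{1/2}$, which is $\sqrt2\sigma$ for the default choice $\sigma'=\sigma$. Throughout, we write
$$\tau=\frac{\sigma}{\sqrt d},\qquad \tau_*=\tau\Big(1+\frac{\sigma^2}{\sigma'^2}\Big)^{1/2}.$$

## 3 Dimension-free approximate validity

We use the two assumptions that underlie (1). Their constants may depend on $\theta_0$.

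**Assumption 3.1.** For $X\sim P_{\theta_0}$, with probability at least $1-\delta_0$, the estimator $\hat\theta$ is an SSOSP and $\|\hat\theta-\theta_0\|\le e_0$.

**Assumption 3.2.** Let $H(\theta;x)=-\nabla_\theta^2\log f(x;\theta)$. For a nonrandom symmetric matrix function $\bar H$, put
$$\Gamma_1(x)=e_0^2\sup_\theta\big[\lambda_{\max}\{\bar H(\theta)-H(\theta;x)\}\big]_+,\qquad \Gamma_2(x)=e_0^2\sup_\theta\big[\lambda_{\max}\{H(\theta;x)-\bar H(\theta)\}\big]_+,$$
with suprema over $\{\theta\in\Theta:\|\theta-\theta_0\|\le e_0\}$. Then $\mathbb E_{\theta_0}\Gamma_1(X)\le\varepsilon_0$ and $\log\mathbb E_{\theta_0}\exp\Gamma_2(X)\le\varepsilon_0$.

With $\bar H(\theta)=\mathbb E_{\theta_0}H(\theta;X)$, this is the Hessian condition of Barber and Janson (2022). Xie and Huang print it without the positive parts, but their proof relies on the earlier argument, which uses them. In canonical exponential families one can take $\varepsilon_0=0$.

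**Theorem 3.1.** *Let $X\sim P_{\theta_0}$, and let Assumptions 3.1 and 3.2 hold for Algorithm 1. For every statistic $T$, every weighted sampler and every $M$,*
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\Phi(z_\alpha+\tau_*e_0)+\varepsilon_0+\delta_0 .$$
*In particular, if $\sigma'\ge\sigma$, then*
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha+\frac{\sigma e_0}{\sqrt{\pi d}}+\varepsilon_0+\delta_0 .\tag{6}$$

For the same procedure and assumptions, applying the theorem of Xie and Huang conditionally on $W'$ gives (1). Thus (6) divides its leading term by $3\sqrt{\pi d}$. It also removes the factor $\{k\log(2d/k)\}^{1/2}$ from the sparse refinement, without assuming sparsity.

The first bound is stronger still at small levels, as needed in multiple testing. Concavity of $\log\Phi$ and the inequality $\Phi'(z_\alpha)\le\alpha\{2\log(1/\alpha)\}^{1/2}$ give
$$\Phi(z_\alpha+\tau_*e_0)\le\alpha\exp\big[\tau_*e_0\{2\log(1/\alpha)\}^{1/2}\big].$$
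The perturbation therefore contributes a relative error to the level.

**Proposition 3.2.** *Fix $d$, $\alpha$ and positive $\sigma,\sigma',e_0,\delta_0$. Consider all models and estimators satisfying Assumptions 3.1 and 3.2 with $\varepsilon_0=0$, and all $T$ and $M$. The supremum of the Type-I error of Algorithm 1 over this class is at least $\Phi(z_\alpha+\tau e_0)$.*

Hence the shift $\tau_*e_0$ is optimal within a factor $\sqrt2$ when $\sigma'\ge\sigma$, and its constant becomes exact as $\sigma'/\sigma\to\infty$. For such $\sigma'$, the range of uniform asymptotic validity is precisely $\sigma e_0=o(\sqrt d)$.

## 4 The exact threshold without a public perturbation

We now ask how far (1) can be improved for the unmodified method of Section 2.1. Consider a canonical exponential family
$$f(x;\theta)=\exp\{\theta^\top S(x)-A(\theta)\}.\tag{7}$$
The statistic $S$ and the measure $\nu$ are unrestricted, so this includes logistic and Poisson regression with any design.

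With $Y=S(X)-\sigma W$, the objective (2) equals $(A+\mathcal R+\rho)(\theta)-Y^\top\theta$. We assume in this section that the solver sees only this objective, so that $\hat\theta$ is a function of $Y$. Then $J$ is constant in $x$, and the target is $P_{\hat\theta}(\cdot\mid Y)$, where
$$P_\theta(dx\mid Y)\propto f(x;\theta)\exp\{-\|Y-S(x)\|^2/(2\tau^2)\}\,\nu(dx).\tag{8}$$
Call the solver *global* if, on the event in Assumption 3.1, it returns a global minimizer of the objective. No convexity is required. Put
$$c_*=1\ \text{ for global solvers},\qquad c_*=\tfrac12\ \text{ for general solvers}.$$

**Theorem 4.1.** *For each $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, with the following property. In model (7), let $X\sim P_{\theta_0}$ and let Assumption 3.1 hold with $\sigma e_0\le(1-\kappa)c_*\log d$. Then, for every statistic and weighted sampler, the unmodified method satisfies*
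$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha+C_\kappa\,d^{-\kappa/16}\,\sigma e_0+\delta_0 .$$

**Theorem 4.2.** *Fix $\kappa>0$, $M\ge1$ and $c_*\in\{1/2,1\}$. There is a sequence, indexed by $d$, of models (7), regularizers, solvers of the corresponding type and statistics $T$, for which Assumption 3.1 holds with*
$$\sigma e_0=(1+\kappa)c_*\log d,\qquad\delta_0\to0,$$
*and the unmodified method with independent copies satisfies*
$$\operatorname{pr}\{\mathrm{pval}=1/(M+1)\}\to1\quad\text{under }H_0 .$$
*For $c_*=1$, the estimator is the almost surely unique solution of a linear program.*

In these worst-case examples, the true conditional law of $X$ has a remote atom of very small mass. Since $\hat\theta$ depends on all of $Y$, its error can point toward that atom, and the copies are pulled onto the atoms of the model. The public perturbation prevents this alignment. On the same examples, Algorithm 1 with $\sigma'=\sigma$ has excess error at most $\delta_0+O(d^{-1/2}\log d)$.

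## 5 Generalized aCSS with arbitrary estimators

The generalized aCSS recipe of Xie and Huang (2025, Section 5) conditions on an arbitrary noisy summary of the data. Their guarantee for arbitrary estimators is specific to Gaussian data. The following version has a guarantee in any model with positive densities, and it implies Theorem 3.1.

> **Algorithm 2** (Generalized aCSS in two stages).
>
> (i) Draw any randomized summary $U$ of $X$, by a rule free of $\theta$, and compute any estimator $\hat\theta(U)\in\Theta$. Write the conditional law of $X$ under $P_\theta$ as $P_\theta(dx\mid U)\propto f(x;\theta)\nu_U(dx)$.
>
> (ii) Choose a feature map $s(x;U)$ with values in $\mathbb R^k$ or $\ell^2$. Draw $V=s(X;U)+G$, where $G$ has independent standard normal coordinates and is independent of $(X,U)$.
>
> (iii) Return (4) for the target proportional to
> $$f(x;\hat\theta)\exp\{\langle V,s(x;U)\rangle-\|s(x;U)\|^2/2\}\,\nu_U(dx).\tag{9}$$

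In the $\ell^2$ case, $\langle V,s\rangle$ is an almost surely convergent series.

**Theorem 5.1.** *Let $X\sim P_{\theta_0}$, and take any measurable decomposition*
$$\log f(x;\theta_0)-\log f(x;\hat\theta)=\langle a(U),s(x;U)\rangle+c(U)+r(x;U).\tag{10}$$
*Then, with $r=r(X;U)$, Algorithm 2 almost surely satisfies*
$$\operatorname{pr}(\mathrm{pval}\le\alpha\mid U)\le\Phi(z_\alpha+\|a(U)\|)+\mathbb E(r_+\mid U)+\log\mathbb E\{\exp(r_-)\mid U\}.$$

**Corollary 5.2.** *In model (7), let $X\sim P_{\theta_0}$ and $Y=S(X)-\sigma W$. Let $\hat\theta$ be any estimator computed from $Y-\sigma'W'$. With target $P_{\hat\theta}(\cdot\mid Y)$,*
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\mathbb E\,\Phi(z_\alpha+\tau_*\|\hat\theta-\theta_0\|).$$

No stationarity check is needed here, and tuning parameters may be chosen from $Y-\sigma'W'$. Generalized additive models correspond to $d=n$ and $S(x)=x$, with $\theta$ the vector of natural parameters. If the estimation error is at most $r_n$ with probability $1-\delta_n$, Xie and Huang (2025, Appendix A.6) obtain the excess $3\sigma r_n+\delta_n$. With $\sigma'=\sigma$, Corollary 5.2 gives $\sigma r_n/\sqrt{\pi n}+\delta_n$, which is their Gaussian rate.

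A richer feature map can also eliminate the curvature term. Suppose that the $X_i-\theta_i$, $i\le n$, are independent with a positive $C^2$ density $f_0$. Suppose also that $\psi=-(\log f_0)'$ and $\psi'$ are square integrable, as they are for Student-$t$ and Cauchy noise. Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|h\|^2=\frac12\int(h^2+h'^2)$, and identify $\mathcal H^n$ with $\ell^2$.

**Corollary 5.3.** *In this location model, let $X\sim P_{\theta_0}$ and run Algorithm 2 with $s(x)=\{\psi(x_i-\cdot)/\tau\}_{i\le n}\in\mathcal H^n$, for any $\tau>0$. For any $U$ and $\hat\theta(U)$,*
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\mathbb E\,\Phi(z_\alpha+\tau\|\hat\theta-\theta_0\|).$$

## 6 Application to non-Gaussian regression with power analysis

Let $X_1,\dots,X_n$ be independent, with Lebesgue densities on $\mathbb R$ proportional to $\exp\{\theta_ix-h(x)\}$. Assume that $h$ is twice continuously differentiable with $|h''|\le L$ for a fixed $L$. The null hypothesis restricts $\theta$, for example to an additive or sparse linear form. We run the test of Corollary 5.2 with independent copies, so that $\tau=\sigma/\sqrt n$. Put $D=\theta-\hat\theta$, where the true $\theta$ need not satisfy the null.

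**Theorem 6.1.** *(i) If $L\tau^2\le1/2$, then for every statistic $T$,*
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha+\mathbb E\min(1,\tau\|D\|).$$
*(ii) Let $T(x)=u^\top x$ for a unit vector $u$. If $\tau\to0$ and $M\to\infty$, then*
$$\operatorname{pr}(\mathrm{pval}\le\alpha)=\mathbb E\,\Phi(z_\alpha+\tau u^\top D+\zeta)+o(1)$$
*for a random variable $\zeta$ with $|\zeta|\le2L\tau^3\|D\|$.*

To interpret this, suppose that under the null $\|D\|\le r_n$ with probability tending to one, where $r_n\ge1$. The bound $3\sigma r_n$ certifies validity only if $\sigma\to0$. By (i), no statistic then has asymptotic power above $\alpha$ when $\|D\|=O_p(\sqrt n)$. This includes alternatives that move every $\theta_i$ by a constant.

In contrast, take any $\ell_n$ with $\ell_n/r_n\to\infty$, and set $\sigma'=\sigma$ and $\tau=(r_n\ell_n)^{-1/2}$. The test is asymptotically valid by Corollary 5.2. By (ii), it is consistent whenever $\|D\|\ge\ell_n$ and $u^\top D\ge c\|D\|$ with probability tending to one, for a fixed $c>0$. Thus any departure in the direction $u$ that is of larger order than the estimation error can be detected.

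## 7 Discussion

The condition $\sigma e_0\to0$ in the existing theory can be relaxed in two ways. For the unmodified method in exponential families, the true limit is logarithmic in $d$, and we have identified its constant. With a public perturbation, the limit is of order $\sqrt d$ in every model covered by (1).

Several questions remain. We have not determined the threshold of the unmodified method outside exponential families, and we have not optimized the exponent $\kappa/16$. The examples in Theorem 4.2 use specially designed penalties, so particular models may behave better, as Theorem 6.1(i) illustrates. Finally, Theorem 5.1 trades curvature against additional conditioning, and the best choice of feature map deserves study.

# Appendix

Appendix A contains two lemmas. Appendix B proves the main results, starting with Theorem 5.1.

## A Technical tools

The first lemma is due to Harrison (2012). We include its short proof.

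**Lemma A.1.** *If $X$ has the target law $P$, then (4) satisfies $\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha$.*

*Proof.* Let $w_j=w(\widetilde X^{(j)})$, and let $p_j$ be (4) with $T(\widetilde X^{(j)})$ in place of $T(X)$. Considering the smallest value of $T$ among indices with $p_j\le\alpha$ shows that $\sum_jw_j1\{p_j\le\alpha\}\le\alpha\sum_jw_j$. By a change of measure and exchangeability under $X\sim Q$,
$$\operatorname{pr}_P(p_0\le\alpha)=\mathbb E_Q\,w_01\{p_0\le\alpha\}=\frac1{M+1}\mathbb E_Q\sum_jw_j1\{p_j\le\alpha\}\le\alpha.\qquad\square$$

For the second lemma, let $S$ be any random vector in $\mathbb R^d$. Let $G\sim N(0,I_d)$ be independent of $S$, and put $Y=S+G$. Denote by $\Pi_y$ the conditional law of $G$ given $Y=y$, defined for every $y$ by Bayes' formula. It has Gaussian tails. Write $m(y)$ and $\Sigma(y)$ for its mean and covariance, and put
$$K_y(h)=\log\int\exp[h^\top\{g-m(y)\}]\,\Pi_y(dg)\ge0,\qquad\Lambda_t(y,g)=K_y(tg)+K_y(-tg).$$

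**Lemma A.2.** *For $0<t\le1/(4\sqrt d)$,*
$$\mathbb E\Lambda_t(Y,G)\le Ct^2d^{3/2}.$$
*Consequently, $\mathbb E\operatorname{tr}\{\Sigma(Y)^2\}\le Cd^{3/2}$.*

The last quantity is minus the derivative of the minimum mean square error in the signal-to-noise ratio. Dytso et al. (2016) bound it by $d(d+2)$. The use of convexity below is in the spirit of overlap concentration arguments (Barbier and Macris, 2019).

*Proof.* Define the convex function
$$F(r)=\log\int\exp\{rG^\top(s-S)-\|s-S\|^2/2\}\,P_S(ds).$$
Bayes' formula gives $F(1+t)-F(1)=tG^\top\{G-m(Y)\}+K_Y(-tG)$ for every real $t$, and $F'(r)=G^\top\{rG-m(S+rG)\}$. Therefore
$$\Lambda_t(Y,G)=F(1+t)+F(1-t)-2F(1)\le t\{F'(1+t)-F'(1-t)\}.\tag{11}$$
Let $L_r$ be the density of $N(0,r^2I_d)$ with respect to $N(0,I_d)$, and put $Z=G^\top m(Y)$. Changing measure in the noise yields
$$\mathbb EF'(r)=rd-r^{-1}\mathbb E\{ZL_r(G)\}.$$
The Cauchy–Schwarz and Jensen inequalities give $\mathbb EZ^2\le\mathbb E\|G\|^4\le3d^2$. For $r=1\pm t$ we have $(1-r^2)^2\le6t^2\le3/(8d)$, so a Gaussian integral gives
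$$\mathbb E\{L_r(G)-1\}^2=\{1-(1-r^2)^2\}^{-d/2}-1\le Cdt^2 .$$
It follows that
$$|\mathbb EF'(r)-\mathbb EF'(1)|\le td+|r^{-1}-1|\,|\mathbb EZ|+r^{-1}|\mathbb EZ(L_r-1)|\le Ctd^{3/2}.$$
Together with (11), this proves the first claim.

As $t\to0$, $\Lambda_t(Y,G)/t^2\to G^\top\Sigma G$. Moreover, $\mathbb E(G^\top\Sigma G\mid Y)=\operatorname{tr}\Sigma^2+m^\top\Sigma m\ge\operatorname{tr}\Sigma^2$. Fatou's lemma gives the second claim. $\square$

## B Proof of main results

### B.1 Proof of Theorem 5.1

Fix $U$ and drop it from the notation. We may assume that both remainder terms are finite. Let $\mu$ be the conditional law of $X$. By (10),
$$\mu(dx)\propto f(x;\hat\theta)\exp\{\langle a,s(x)\rangle+r(x)\}\,\nu_U(dx).$$

**Step 1: Remove the remainder.** Let $z=\mathbb E_\mu\exp(-r)\in(0,\infty)$ and $d\mu'=z^{-1}\exp(-r)\,d\mu$. Since $1-\exp(-x)\le x$,
$$d_{\rm TV}(\mu,\mu')=\mathbb E_\mu\{1-\exp(-r-\log z)\}_+\le\mathbb E_\mu r_++\log\mathbb E_\mu\exp(r_-).$$
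It remains to bound the rejection probability by $\Phi(z_\alpha+\|a\|)$ when $X\sim\mu'$.

**Step 2: Shift the noise.** Let $\gamma$ be the law of $G$. For $h$ in $\mathbb R^k$ or $\ell^2$, the Cameron–Martin formula states that $h+G$ has density $\exp(\langle v,h\rangle-\|h\|^2/2)$ with respect to $\gamma$.

Consider the auxiliary experiment in which $X\sim\mu'$ and $V=s(X)+a+G$. The density of $(X,V)$ with respect to $\nu_U\otimes\gamma$ is proportional to
$$f(x;\hat\theta)\exp\Big\{\langle a,s(x)\rangle+\langle v,s(x)+a\rangle-\tfrac12\|s(x)+a\|^2\Big\}.$$
The term $\langle a,s(x)\rangle$ cancels, leaving
$$f(x;\hat\theta)\exp\Big\{\langle v,s(x)\rangle-\tfrac12\|s(x)\|^2\Big\}\cdot\exp\Big\{\langle v,a\rangle-\tfrac12\|a\|^2\Big\}.$$
The last factor is free of $x$. In the auxiliary experiment, the conditional law of $X$ given $V$ is therefore exactly the target (9). By Lemma A.1, the rejection probability in that experiment is at most $\alpha$.

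**Step 3: Undo the shift.** Let $\varphi(g)\in[0,1]$ be the rejection probability when $X\sim\mu'$ and $V=s(X)+g$. Step 2 says that $\mathbb E\varphi(a+G)\le\alpha$. The Neyman–Pearson lemma for $N(a,I)$ against $N(0,I)$ gives $\mathbb E\varphi(G)\le\Phi(z_\alpha+\|a\|)$. $\square$

### B.2 Proof of Theorem 3.1

**Step 1: Write Algorithm 1 in two stages.** Let $U=(\hat\theta,\hat g)$ when $\hat\theta$ is an SSOSP, and let $U$ be a failure symbol otherwise. Then $U$ is a function of $(X,b)$. The vector
$$G=\sqrt d\,(\sigma W'-\sigma'W)/\bar\sigma$$
is standard normal and uncorrelated with $b$. It is therefore independent of $(X,b)$, and hence of $(X,U)$.

On the SSOSP event, put $b(x)=\hat g-\nabla\mathcal L(\hat\theta;x)$, so that $b(X)=b$. Formula (3) at noise level $\bar\sigma$ gives
$$\nu_U(dx)=\exp\{-d\|b(x)\|^2/(2\bar\sigma^2)\}J(x;\hat\theta,\hat g)\,\nu(dx).$$
Take $s(x;U)=b(x)/\tau_*$. Since $\tau_*=\sigma\bar\sigma/(\sigma'\sqrt d)$, we have
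$$V=s(X;U)+G=\frac{\bar\sigma^2}{\sigma'\tau_*}W'.$$
Expanding the squares shows that
$$\frac{d\|b(x)\|^2}{\bar\sigma^2}+\|V-s(x;U)\|^2=\frac{d\|b(x)-\sigma'W'\|^2}{\sigma^2}+d\|W'\|^2 .\tag{12}$$
Thus the targets (9) and (5) coincide.

**Step 2: Expand the likelihood.** Let $\mathcal E$ be the event in Assumption 3.1, which is determined by $U$. On $\mathcal E$, put $\Delta=\theta_0-\hat\theta$ and $\theta_t=\hat\theta+t\Delta$. The vector $b(x)$ differs from $\nabla\log f(x;\hat\theta)$ by a function of $U$. Taylor's formula therefore gives (10) with $a=\tau_*\Delta$ and
$$r(x;U)=\int_0^1(1-t)\,\Delta^\top\{\bar H(\theta_t)-H(\theta_t;x)\}\Delta\,dt .$$
On $\mathcal E$ we have $\|a\|\le\tau_*e_0$, $r_+\le\Gamma_1/2$ and $r_-\le\Gamma_2/2$. Theorem 5.1 yields
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\delta_0+\Phi(z_\alpha+\tau_*e_0)+\tfrac12\mathbb E\Gamma_1+\mathbb E\log\mathbb E\{\exp(\Gamma_2/2)\mid U\}.$$
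By Jensen's inequality and Assumption 3.2, each of the last two terms is at most $\varepsilon_0/2$.

Finally, $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, and $\tau_*\le\sqrt2\tau$ when $\sigma'\ge\sigma$. This proves (6). $\square$

### B.3 Proof of Proposition 3.2

Take $P_\theta=N(v\theta,vI_d)$ and $\theta_0=0$. This is a model (7) with $S(x)=x$, so $\varepsilon_0=0$. Fix a unit vector $u$ and $0<e_1<e_0$, and let $\mathcal R(\theta)=\omega\|\theta-e_1u\|^2/2$. Then
$$\hat\theta=\frac{X-b+\omega e_1u}{v+\omega}\to e_1u\quad\text{as }\omega\to\infty,$$
so Assumption 3.1 holds for large $\omega$.

The target is $P_{\hat\theta}(\cdot\mid Y)$ with $Y=X-\sigma W$. The law $P_\theta(\cdot\mid Y)$ is normal with mean $\bar v(\theta+Y/\tau^2)$ and covariance $\bar vI_d$, where $\bar v=(v^{-1}+\tau^{-2})^{-1}$. For $T(x)=-u^\top x$ and independent copies, the Type-I error therefore tends to $\mathbb E\Phi(z_\alpha+\bar v^{1/2}u^\top\hat\theta)$ as $M\to\infty$. Now let $\omega\to\infty$, then $v\to\infty$ and $e_1\to e_0$. $\square$

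### B.4 Proof of Theorem 4.1

Put $\lambda=\sigma e_0$, which we may assume positive. Let $u=u(Y)$ equal $(\hat\theta-\theta_0)/e_0$ on the event $\mathcal E$ of Assumption 3.1, and zero otherwise. Then $\|u\|\le1$.

We have $Y/\tau=S(X)/\tau+G$ with $G=-\sqrt d\,W$. Apply Lemma A.2 to this decomposition, writing $\Pi$, $m$ and $\Sigma$ for the conditional law, mean and covariance of $G$ given $Y$. Define
$$\xi(g)=\lambda u^\top(m-g)/\sqrt d,\qquad d\widehat\Pi\propto\exp(\xi)\,d\Pi .$$
Jensen's inequality gives $\int\exp(\xi)\,d\Pi\ge1$. On $\mathcal E$, the density of $P_{\hat\theta}(\cdot\mid Y)$ with respect to $P_{\theta_0}(\cdot\mid Y)$ is proportional to $\exp\xi(g)$, evaluated at $g=\{Y-S(x)\}/\tau$. By Lemma A.1,
$$\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha+\delta_0+\mathbb E\,d_{\rm TV}(\Pi,\widehat\Pi).\tag{13}$$
The Cauchy–Schwarz inequality, Jensen's inequality and Gaussian concentration of $\|G\|$ also give
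$$\mathbb E\exp\{2\xi(G)\}\le\mathbb E\exp(4\lambda\|G\|/\sqrt d)\le\exp(4\lambda+8\lambda^2/d).\tag{14}$$

**Step 1: The case $\lambda\le1$.** We have $d_{\rm TV}(\Pi,\widehat\Pi)\le\int\{\exp(\xi)-1\}_+d\Pi\le\int|\xi|\exp(\xi)\,d\Pi$. By Lemma A.2,
$$\mathbb E\xi(G)^2\le\lambda^2\,\mathbb E\|\Sigma\|/d\le C\lambda^2d^{-1/4}.$$
With (14) and Cauchy–Schwarz, this gives $\mathbb E\,d_{\rm TV}(\Pi,\widehat\Pi)\le C\lambda d^{-1/8}$, which suffices.

From now on, $1<\lambda\le\log d$. By enlarging $C_\kappa$, we may assume that $d$ exceeds any given constant depending on $\kappa$. Set
$$\eta=\kappa/8,\qquad t=d^{\eta-1}\le1/(4\sqrt d),\qquad\iota=1/\log d .$$
Write $\Lambda(g)=\Lambda_t(Y/\tau,g)$ and $\bar\Lambda=\int\Lambda\,d\Pi$.

**Step 2: Discard atypical values of $Y$.** Let $B_1=\{g:\|g\|^2>(1+\iota)d\}$. The chi-square tail bound gives $\operatorname{pr}(G\in B_1)\le\exp(-\iota^2d/8)$. Let $B_2=\{g:u^\top g<-\iota\sqrt d\}$ when $c_*=1$, and let $B_2=\emptyset$ otherwise. We claim that
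$$\operatorname{pr}(G\in B_2)\le\exp(-\iota^2d/2).$$

To prove this, assume that the solver is global and that $\mathcal E$ is nonempty. Define
$$\Psi(y)=\sup\{y^\top(\theta-\theta_0)-(A+\mathcal R+\rho)(\theta):\ \theta\in\Theta,\ \|\theta-\theta_0\|\le e_0\}.$$
On $\mathcal E$, the supremum at $y=Y$ is attained at $\hat\theta$. Hence $\Psi$ is finite, convex and $e_0$-Lipschitz, and $e_0u$ is a subgradient at $Y$. Condition on $X$, and choose a subgradient $e_0u^\circ$ at $S(X)$, so that $\|u^\circ\|\le1$. Monotonicity of subgradients gives $u^\top G\ge u^{\circ\top}G$ on $\mathcal E$. Since $u^\circ$ does not depend on $G$, and $B_2$ is empty off $\mathcal E$, the claim follows.

By these bounds, Lemma A.2, (14) and Markov's inequality, the following hold outside an event of probability $Cd^{-\eta}$:
$$\bar\Lambda\le d^{3\eta-1/2}\le1,\qquad\int\exp(2\xi)\,d\Pi\le d^5,\qquad\Pi(B_1\cup B_2)\le d^{-10}.\tag{15}$$
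Fix a value of $Y$ satisfying (15).

**Step 3: Bound the likelihood ratio.** Let $\Pi'$ be a probability measure with bounded density with respect to $\Pi$, and write its mean as $m+\beta$. Apply the entropy inequality $\int\phi\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+\log\int\exp(\phi)\,d\Pi$ to $\phi(g')=\pm tg^\top(g'-m)$. This gives
$$t|g^\top\beta|\le\mathrm{KL}(\Pi'\|\Pi)+\Lambda(g)\qquad\text{for all }g\in\mathbb R^d.\tag{16}$$

Let $B_3=\{g:m^\top(g-m)<-\iota d\}$. If $\Pi(B_3)>0$, take $\Pi'=\Pi(\cdot\mid B_3)$, for which $m^\top\beta\le-\iota d$. Integrating (16) with respect to $\Pi$ gives $t\iota d\le-\log\Pi(B_3)+\bar\Lambda$. Therefore
$$\Pi(B_3)\le\exp(1-d^\eta/\log d)\le d^{-10}.$$

Let $\mathcal G$ be the complement of $B_1\cup B_2\cup B_3$. For $g\in\mathcal G$,
$$\|m-g/2\|^2=\|g\|^2/4-m^\top(g-m)\le(1+5\iota)d/4 .$$
Now write
$$\frac{\xi(g)}{\lambda}=\frac{u^\top(m-g/2)}{\sqrt d}+\frac{-u^\top g}{2\sqrt d}.$$
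The first term is at most $1/2+5\iota/4$. The second is at most $1/2+\iota/4$ in general, and at most $\iota/2$ when $c_*=1$. In both cases,
$$\xi(g)\le\lambda\Big(\frac1{2c_*}+2\iota\Big)\le\frac{1-\kappa}2\log d+2\qquad(g\in\mathcal G).\tag{17}$$

**Step 4: Bound the divergence.** We have $\Pi(\mathcal G^c)\le d^{-9}$. By (15) and Cauchy–Schwarz, $\int_{\mathcal G^c}\exp(\xi)\,d\Pi\le d^{-2}$, and so $z:=\int_{\mathcal G}\exp(\xi)\,d\Pi\ge1-d^{-2}$.

Now take $\Pi'=\widehat\Pi(\cdot\mid\mathcal G)$, with mean $m+\beta$, and put $x=\|\beta\|/\sqrt d$. Then $d_{\rm TV}(\Pi',\widehat\Pi)\le d^{-2}$. By (17) and the definition of $\xi$,
$$\frac{d\Pi'}{d\Pi}\le15\,d^{(1-\kappa)/2},\qquad\mathrm{KL}(\Pi'\|\Pi)=\int\xi\,d\Pi'-\log z\le\lambda x+2d^{-2}.$$
Observe that $\|\beta\|^2=\int g^\top\beta\,d\Pi'-\int g^\top\beta\,d\Pi$. Integrating (16) with respect to each of the two measures gives
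$$d^\eta x^2=t\|\beta\|^2\le2\,\mathrm{KL}(\Pi'\|\Pi)+16\,d^{(1-\kappa)/2}\bar\Lambda\le2\lambda x+20\,d^{-\eta},$$
where we used (15) and $\kappa=8\eta$. Hence $x\le(2\lambda+5)d^{-\eta}$, and so $\mathrm{KL}(\Pi'\|\Pi)\le9\lambda^2d^{-\eta}$.

Pinsker's inequality now yields $d_{\rm TV}(\Pi,\widehat\Pi)\le3\lambda d^{-\kappa/16}+d^{-2}$. Adding the probability that (15) fails and substituting into (13) completes the proof. $\square$

### B.5 Proof of Theorem 4.2

Take $\sigma=\sqrt d$, so that $\tau=1$. Put $\lambda=(1+\kappa)c_*\log d$ and $e_0=\lambda/\sqrt d$. The construction uses a random spherical code, as in Shannon (1959).

**Step 1: The model.** Fix $v>0$, to be chosen below, and put
$$q=\frac v{1+v},\qquad p=\frac1{\log d},\qquad N=\big\lceil\sqrt d\,(\log d)(1+v)^{d/2}\big\rceil .$$
Let $\mathcal C$ consist of $N$ independent uniform points on the sphere of radius $\sqrt{vd}$. Use model (7) with $S(x)=x$, $\Theta=\mathbb R^d$, $\theta_0=0$ and
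$$\nu=(1-p)N(0,vI_d)+p\,\mathrm{Unif}(\mathcal C).$$
Take $T(x)=1\{x\notin\mathcal C\}$, and let $c^*$ maximize $Y^\top c$ over $\mathcal C$. We prove the claim in probability over both $\mathcal C$ and the data. Averaging then gives a deterministic sequence of codes.

Condition on $X$ coming from the Gaussian component, which has probability $1-p\to1$. Then $T(X)=1$ almost surely, and $Y\sim N\{0,(1+v)I_d\}$ is independent of $\mathcal C$.

A coordinate of a uniform unit vector has density of order $\sqrt d\,(1-z^2)^{(d-3)/2}$. For fixed $x\in(0,1)$, it therefore exceeds $x$ with probability of order $d^{-1/2}(1-x^2)^{d/2}$. At $x=\sqrt q$, the product of this probability and $N$ diverges. At any larger $x$, the product tends to zero. Thus the cosine of the angle between $Y$ and $c^*$ is at least $\sqrt q$ with probability tending to one, and it converges to $\sqrt q$ in probability. Since $\sqrt q\,\|Y\|=\sqrt{vd}+O_p(1)$, we obtain
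$$Y^\top c^*=vd\{1+o_p(1)\},\qquad\|c^*-qY\|^2=qd\{1+o_p(1)\}.\tag{18}$$

**Step 2: The target.** By (8) and a Gaussian integral, the log odds under the target of the atom $c^*$ against the entire Gaussian component are
$$\log\frac{p(1+v)^{d/2}}{(1-p)N}+\Big\{Y^\top c^*-\frac q2\|Y\|^2-\frac{vd}2\Big\}+\hat\theta^\top(c^*-qY)-\frac q2\|\hat\theta\|^2 .$$
The first term is $-\{1/2+o(1)\}\log d$. When the cosine is at least $\sqrt q$, the term in braces is at least $-(\sqrt q\|Y\|-\sqrt{vd})^2/2$, which is $O_p(1)$. If $\|\hat\theta\|\le e_0$, the last term tends to zero.

It therefore suffices to find a solver satisfying Assumption 3.1 for which, for some fixed $c>0$,
$$\hat\theta^\top(c^*-qY)\ge(1/2+c)\log d\quad\text{with probability tending to one}.\tag{19}$$
Indeed, the odds then diverge. With probability tending to one, all $M$ copies lie in $\mathcal C$, and so $\mathrm{pval}=1/(M+1)$.

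**Step 3: A global solver.** Let $c_*=1$ and $v=1$. Take $\mathcal R=-A$, and constrain $\theta$ to the convex hull of $e_0\mathcal C/\sqrt d$. The objective is $-Y^\top\theta$, and its almost surely unique minimizer is the vertex $\hat\theta=e_0c^*/\sqrt d$. A vertex has no free directions, so this minimizer is an SSOSP. Assumption 3.1 holds with $\delta_0=0$. By (18),
$$\hat\theta^\top(c^*-Y/2)=\frac\lambda2\{1+o_p(1)\},$$
which proves (19).

**Step 4: A local solver.** Let $c_*=1/2$, and choose $v$ so large that $(1+\kappa)\sqrt q>1$. Put $\omega=d^3$, $\rho=0$ and
$$\mathcal R(\theta)=-A(\theta)-\omega\sum_{i=1}^d\cos(\omega\theta_i).$$
A point is an SSOSP exactly when $\omega^2\sin(\omega\theta_i)=Y_i$ and $\cos(\omega\theta_i)>0$ for all $i$. If $\|Y\|_\infty<\omega^2$, these points form a translate of $(2\pi/\omega)\mathbb Z^d$. This event has probability tending to one, uniformly in $\mathcal C$. On it, let the solver return an SSOSP nearest to
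$$\Big(e_0-\frac{\pi\sqrt d}\omega\Big)\frac{c^*-qY}{\|c^*-qY\|},$$
and otherwise let it return zero. The rounding error is at most $\pi\sqrt d/\omega=o(e_0)$. Hence $\|\hat\theta\|\le e_0$, and Assumption 3.1 holds with $\delta_0\to0$. By (18),
$$\hat\theta^\top(c^*-qY)=\lambda\sqrt q\,\{1+o_p(1)\},$$
which again proves (19). $\square$

### B.6 Proof of Corollaries 5.2 and 5.3

For Corollary 5.2, take $U=Y-\sigma'W'=S(X)-b$ and $b(x)=S(x)-U$. Then $\nu_U(dx)=\exp\{-d\|b(x)\|^2/(2\bar\sigma^2)\}\nu(dx)$. Define $s$, $G$ and $V$ as in Appendix B.2. Since $b(x)-\sigma'W'=S(x)-Y$, identity (12) shows that (9) is $P_{\hat\theta}(\cdot\mid Y)$. Decomposition (10) holds with $a=\tau_*(\theta_0-\hat\theta)$ and $r=0$, so Theorem 5.1 applies.

For Corollary 5.3, integration by parts shows that $k_t=\exp(-|\cdot-t|)$ satisfies $\langle k_t,h\rangle=h(t)$ for $h\in\mathcal H$. In particular, $\|k_t\|=1$. Hence
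$$\log\frac{f_0(x_i-\theta_{0i})}{f_0(x_i-\hat\theta_i)}=\int_{\hat\theta_i}^{\theta_{0i}}\psi(x_i-t)\,dt=\langle a_i,s_i(x)\rangle,\qquad a_i=\tau\int_{\hat\theta_i}^{\theta_{0i}}k_t\,dt .$$
Thus (10) holds with $r=0$ and $\|a\|\le\tau\|\hat\theta-\theta_0\|$, and Theorem 5.1 applies again. $\square$

### B.7 Proof of Theorem 6.1

Condition on $(Y,W')$. The data and the copies have the product laws $P_\theta(\cdot\mid Y)$ and $P_{\hat\theta}(\cdot\mid Y)$, respectively.

For every real natural parameter, the negative log density of a coordinate has second derivative in $[\tau^{-2}-L,\tau^{-2}+L]$. The inequality of Brascamp and Lieb (1976) bounds its variance above by $(\tau^{-2}-L)^{-1}$. The Cramér–Rao inequality bounds it below by $(\tau^{-2}+L)^{-1}$. For $L\tau^2\le1/2$, every such variance therefore satisfies
$$|\operatorname{var}-\tau^2|\le2L\tau^4 .\tag{20}$$

The Hessian of the conditional log-partition function is the diagonal matrix of these variances. Hence the Kullback–Leibler divergence between the two product laws is at most $\tau^2\|D\|^2$. Pinsker's inequality and Lemma A.1 give (i).

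For (ii), the derivative of a coordinate's mean in its natural parameter is its variance. By (20) and Cauchy–Schwarz, the conditional mean of $T/\tau$ for the data exceeds that for a copy by $\tau u^\top D+\zeta$, where $|\zeta|\le2L\tau^3\|D\|$.

Under either law, (20) also shows that the cumulant generating function of the centered variable $T/\tau$ differs from $t^2/2$ by at most $L\tau^2t^2$, for all $t$. As $\tau\to0$, its distribution function therefore converges to $\Phi$ uniformly, and uniformly over $n$, $u$, $Y$ and the natural parameters. The Monte Carlo error in the p-value has conditional mean square $O(1/M)$. Consequently,
$$\mathrm{pval}=\Phi(-Z-\tau u^\top D-\zeta)+o_p(1),$$
where the conditional law of $Z$ tends to $N(0,1)$ and both approximations are uniform in $(Y,W')$. The conditional rejection probability is thus $\Phi(z_\alpha+\tau u^\top D+\zeta)+o(1)$, uniformly. Taking expectations proves (ii). $\square$
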